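# Universal almost global sliding mode tracking for two classes of underactuated mechanical systems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that sliding mode tracking on a Lie group does not require full actuation. Two classes of left-invariant mechanical systems without potential are treated. The first has a bracket-generating velocity constraint, with every admissible direction actuated. The second is unconstrained, with a sign-indefinite inertial coupling from the actuated to the unactuated directions. Bounds are fixed on the reference speed, the reference force and a matched disturbance, and the actuator bound need only exceed the sum of the last two. We prove that there is one bounded static feedback, smooth wherever the tracking error is nonzero, such that for every feasible reference and every admissible disturbance the error converges to zero from almost every initial state. No excitation or preview of the reference is needed. In the first class the error reaches zero in finite time. If the constraint is fat, as for the unicycle, zero error is also stable in measure. The second class contains the asymmetric rigid body with two principal-axis torques. It is covered by a general theorem for controllable, strongly accessible control-affine systems that can uniformly outrun their references. These are existence results, and Lyapunov stability is not claimed.

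*Keywords:* Geometric control; Lie groups; Nonholonomic systems; Underactuated systems; Sliding modes; Density functions.

## 1. Introduction

Sliding mode control (SMC) offers a simple guarantee (Utkin 1977). A bounded, memoryless feedback brings the state to a prescribed set and holds it there against any disturbance that enters through the input and is weaker than the control. Only a bound on the reference acceleration is needed, so one design serves all references. Espindola & Tang (2023) carried the design over to mechanical systems on a Lie group, taking the graph of a kinematic control law as the sliding set. Their construction uses as many actuators as the group has dimensions.

Wheeled vehicles, ships, and spacecraft with a failed actuator have fewer. No continuous static feedback asymptotically stabilizes even a rest state of such a system (Brockett 1983), and discontinuous feedback with Filippov solutions does no better (Ryan 1994). Time-varying feedback can remove this obstruction (Coron 1992), but tracking meets another. For a class of systems including the unicycle, Lizárraga (2004) showed that no continuous feedback satisfying a mild regularity condition, time-varying or not, asymptotically stabilizes every feasible trajectory. Tracking controllers therefore usually restrict the reference or accept a residual error.

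On a group such as $SO(3)$, continuous feedback must already give up some initial states (Bhat & Bernstein 2000). We show that, once convergence is required only from almost every state, a single static feedback can track all feasible references within given bounds. The proof has two steps.

First, the plant approaches the reference from behind. The reference has just travelled the path that lies ahead of the plant, so the plant needs no prediction. It only has to be slightly faster. Second, this strategy is converted into a static feedback by averaging countably many boundary-layer controllers. The weights form a density whose mass grows along the closed-loop flow for every reference and disturbance. This forces almost every trajectory towards zero error.

### 1.1. Related work

Under full actuation, almost global tracking is known on Lie groups (Maithripala et al. 2006) and on homogeneous spaces (Welde & Kumar 2024). Espindola & Tang (2025) extended their design to constrained systems on principal bundles, assuming that a suitable kinematic controller is available.

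For nonholonomic systems, simultaneous tracking and stabilization has been obtained under excitation or decay conditions on the reference velocity (e.g., Do et al. 2004). Arbitrary references can be followed up to a prescribed nonzero error (Morin & Samson 2003; Grushkovskaya & Zuyev 2019). Bloch & Drakunov (1996) applied sliding modes to the nonholonomic integrator.

General pursuit problems admit discontinuous feedback strategies interpreted by sampling (Krasovskii & Subbotin 1988; Clarke et al. 1997). For a fixed target and no disturbance, Rifford (2005) constructed almost globally stabilizing feedbacks that are smooth on an open dense set, and Elamvazhuthi (2025) obtained steering feedbacks by averaging trajectories. Our feedback is discontinuous only at zero error, like the quasi-continuous controllers of Levant (2005). We know of no earlier feedback of this kind that gives exact convergence to all bounded feasible references, even for the force-driven unicycle.

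Several tools are borrowed. Density functions are due to Rantzer (2001), and their use for blending controllers to Rantzer & Ceragioli (2001). Angeli (2004) introduced almost global robustness with an exceptional set that depends on the disturbance. We also use chains of funnels (Burridge et al. 1999), extremal aiming (Krasovskii & Subbotin 1988), boundary-layer control (Corless & Leitmann 1981), normal reachability (Krener 1974; Sussmann 1976) and time scaling (Hollerbach 1984).

### 1.2. Contributions

Throughout, the actuator bound exceeds the sum of the bounds on the reference input and on the disturbance.

1. For a forward complete, controllable, strongly accessible control-affine system, we prove that one static feedback tracks all references, each from almost every state. The references must remain in a compact set modulo symmetry, and the plant must be able to shorten their arcs by a uniform amount of time (Theorem 9).
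2. For left-invariant mechanical systems with a bracket-generating constraint and all admissible directions actuated, we obtain convergence in finite time. For fat constraints we also obtain stability in measure (Theorem 10).
3. We verify the hypotheses of Theorem 9 for unconstrained systems with sign-indefinite inertial coupling (Theorem 10).

The exceptional null set may depend on the reference and the disturbance. Solutions are unique until the error vanishes. After that time the sliding motion is a solution, but it need not be the only one.

### 1.3. Organization

Section 2 states the models and the tracking problem. Section 3 constructs the sets through which the plant catches up with the reference. Section 4 builds the feedback and proves the main theorems. Section 5 treats the rigid body and some vehicles, Section 6 discusses the limits of the results, and Section 7 concludes.

## 2. Mechanical systems on Lie groups

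Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\mathfrak g$. The inertia tensor $\mathbb I$ serves as the inner product on $\mathfrak g$. Let $\mathfrak f\subset\mathfrak d\subset\mathfrak g$ be the subspaces of actuated and of admissible directions. The motion equations are (Bullo & Lewis 2004)

$$\dot g=g\cdot\nu,\qquad \dot\nu=B(\nu,\nu)+u+\delta,\qquad \nu\in\mathfrak d,\quad u,\delta\in\mathfrak f. \tag{1}$$

Here $B:\mathfrak d\times\mathfrak d\to\mathfrak d$ is the symmetric bilinear map with $\mathbb I(B(\nu,\nu),\xi)=\mathbb I(\nu,[\nu,\xi])$ for $\xi\in\mathfrak d$. In particular, $B(\nu,\nu)$ is orthogonal to $\nu$, so $|\nu|$ changes at a rate at most $|u+\delta|$. Two classes are considered.

- **Class N.** Here $\mathfrak f=\mathfrak d$, and $\mathfrak d$ generates $\mathfrak g$ as a Lie algebra. The constraint is *fat* if $\mathfrak d+[\xi,\mathfrak d]=\mathfrak g$ for every nonzero $\xi\in\mathfrak d$.
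- **Class U.** Here $\mathfrak d=\mathfrak g$, and for every nonzero $\mu\in\mathfrak g^*$ that vanishes on $\mathfrak f$, the form $\xi\mapsto\langle\mu;B(\xi,\xi)\rangle$ takes both signs on $\mathfrak f$.

Conditions of the second type are familiar from open-loop controllability (Bullo & Lewis 2004; Barbero-Liñán & Sigalotti 2009).

Most of the argument applies to the more general plant

$$\dot x=f(x,u+\delta),\qquad f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad |u|\le K. \tag{2}$$

The state is $x=(g,y)\in X=G\times S$, where $S$ is a connected manifold. The fields $f_i$ are smooth and invariant under left translation of $g$. We assume forward completeness: with bounded inputs, trajectories from a compact set remain in a compact set on bounded time intervals.

System (1) is the case $S=\mathfrak d$, with $\mathfrak f$ identified isometrically with $\mathbb R^m$. A trivial group $G$ gives systems without symmetry. Distance, volume and divergence on $X$ refer to the product of a left-invariant metric on $G$ and a complete metric on $S$, Euclidean in the case (1).

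**Definition 2.1 (Admissible signals).** Fix a compact set $R\subset S$ and constants $a,D,D_1\ge0$ with $K>a+D$.

- An *admissible reference* is a solution $r=(g_r,y_r)$ of $\dot r=f(r,v)$ on $[0,\infty)$, with $v$ measurable, $|v|\le a$ and $y_r(t)\in R$.
- An *admissible disturbance* is a map $\delta(t,x)$, measurable in $t$ and $C^1$ in $x$ with locally bounded derivative, such that $|\delta|\le D$ and $|\sum_i \mathrm d_x\delta_i(f_i)|\le D_1$.

Every measurable function of time bounded by $D$ is an admissible disturbance. For (1) we take $R=\{|\nu|\le b\}$, where $b>0$ is arbitrary.

The *error state* is $z=(g_r^{-1}g,\,y,\,y_r)\in Z=G\times S\times S$. Functions on $Z$ are identified with invariant functions of $(x,r)$. The error state obeys a smooth equation $\dot z=F(z,u+\delta,v)$ that is affine in the inputs, and we write $F_i=\partial F/\partial u_i$. Set

$$d(z)=\operatorname{dist}(x,r),\qquad H=\{d=0\},\qquad N_\epsilon=\{d<\epsilon\},\qquad Z_R=\{y_r\in R\}.$$

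The sets $\{d\le L\}\cap Z_R$ are compact. By invariance, speeds under bounded inputs are bounded within any fixed distance of $G\times R$.

The sliding set is $H$. A *feedback* is a map $u=\kappa(z)$ that is smooth near $Z_R\setminus H$ and satisfies $|\kappa|\le K$ on that set. It has no access to $v$ or $\delta$.

For admissible signals and $x_0\ne r(0)$, the closed loop has a unique solution with nonzero error on a maximal interval $[0,\tau)$. Write $d(t)=d(z(t))$. If $\tau<\infty$, then $d(t)\to0$ as $t\to\tau$, because the input is bounded. In that case the solution is continued by the *sliding motion* $x=r$. Its equivalent control $v-\delta$ has norm less than $K$. It therefore solves the closed loop when $\kappa$ is assigned the whole ball $\{|u|\le K\}$ on $H$, as is usual for unit-vector control.

**Definition 2.2 (Tracking properties).** Let $\alpha>0$. In the following properties of a feedback, all constants and thresholds are independent of the admissible signals.

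- **(T)** *Tracking.* For all $L,\epsilon>0$ there is $C$ such that, for all $t\ge0$,
$$\operatorname{vol}\{x_0:\ d(0)\le L,\ \sup_{t'\ge t}d(t')>\epsilon\}\le Ce^{-\alpha t}.$$
- **(F)** *Finite-time tracking.* The same bound holds with $\epsilon=0$.
- **(S)** *Stability in measure.* For every $\epsilon>0$ and all sufficiently small $\eta>0$,
$$\operatorname{vol}\{x_0:\ d(0)\le\eta,\ \sup_{t\ge0}d(t)>\epsilon\}\le e^{-1/\eta}.$$

For each pair of admissible signals, (T) gives $d(t)\to0$ for almost every $x_0$, and (F) gives $\tau<\infty$ for almost every $x_0$.

## 3. Reachability Structure of the Error Space

In this section the disturbance is absent, and part of the control authority is held in reserve. An input or trajectory is *nominal* if $\delta=0$ and $|u|\le K_0:=K-D$. Note that $K_0>a$. A *reference arc* is a solution of $\dot r=f(r,v)$ on some interval $[0,\ell]$, $\ell>0$, with $|v|\le a$ and $y_r(0)\in R$.

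### 3.1. Reaching sequences

A *move* from $z\in Z_R$ is a nominal open-loop input $u_0$ on an interval $[0,\ell_1]$, $\ell_1>0$. Its *outcomes* are the solutions of $\dot z=F(z,u_0,v)$ from $z$, for all measurable $v$ with $|v|\le a$. Since $F$ is affine in $v$, they form a compact set of curves.

**Definition 3.1 (Leading).** Let $O,N\subset Z$ be open. A point $z\in Z_R$ is *led to $O$ within $N$ in time less than $\ell$*, in at most $n$ moves, if it has a move of duration $\ell_1<\ell$ with two properties:

- all outcomes stay in $N$;
- each endpoint that belongs to $Z_R$ either lies in $O$ or, if $n>1$, is led to $O$ within $N$ in time less than $\ell-\ell_1$ in at most $n-1$ moves.

When $n$ or $\ell$ is not mentioned, some finite value is meant. When $N$ is not mentioned, $N=Z$.

A point of $O\cap N\cap Z_R$ is led to $O$ within $N$ by any sufficiently short move.

**Definition 3.2 (Reaching sequence).** A *reaching sequence* consists of open sets $O_k\subset Z$, numbers $\epsilon_k\downarrow0$ and numbers $\ell_k>0$, $k\ge1$, such that

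1. every point of $Z_R$ is led to $O_1$;
2. every point of $O_k\cap Z_R$ is led to $O_{k+1}$ within $N_{\epsilon_k}$ in time less than $\ell_k$.

It is *summable* if $\sum_k\ell_k<\infty$. It is *surrounding* if, for every $k$, the conclusion of property 2 also holds for the points of $H\cap Z_R$.

The sets $O_k$ need not be neighborhoods of $H$. This matters, because some references can be approached from one side only (Section 6).

### 3.2. Catching up with the reference

Write $x\to_t x'$ if a nominal trajectory joins $x$ to $x'$ in time exactly $t\ge0$. Write $x\ll_t x'$ if this holds for all triples in a neighborhood of $(x,x',t)$ in $X\times X\times(0,\infty)$. Both relations are invariant, and $\ll$ is open. The assumptions on the general plant are as follows.

- **(A1)** *Controllability.* For all $x,x'$ there is $t$ with $x\to_t x'$.
- **(A2)** *Strong accessibility.* The ideal generated by $f_1,\dots,f_m$ in the Lie algebra generated by $f_0,\dots,f_m$ has full rank everywhere.
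- **(A3)** *Outrunning.* For each $\ell>0$ there is $c>0$ such that every reference arc of duration $\ell$ satisfies $r(0)\to_t r(\ell)$ for some $t\le\ell-c$.

**Lemma 1 (Open reachability).** *Assume (A2).*

1. *If $x\ll_t x'\to_s x''$ or $x\to_s x'\ll_t x''$, then $x\ll_{t+s}x''$.*
2. *For every $x'$ there are $\bar x$ arbitrarily close to $x'$ and $\eta>0$ arbitrarily small with $\bar x\ll_\eta x'$.*
3. *If $x\ll_t x'$ and $0<s<t$, there is $x''$ with $x\to_s x''\ll_{t-s}x'$.*

*Proof.* Part 1 holds because the flow of a fixed input is a local diffeomorphism.

For part 2, (A2) says that the fields $-(f(\cdot,u),1)$, $|u|\le K_0$, are bracket generating on $X\times\mathbb R$. Krener's construction (1974) gives $\dim X+1$ of these fields whose composed flows, applied to $(x',0)$, have full rank in the flow times at some arbitrarily small positive times. Letting $x'$ vary as well gives a local diffeomorphism onto an open set of triples $(\bar x,x',\eta)$ with $\bar x\to_\eta x'$.

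For part 3, take $\bar x\ll_\eta x'$ with $\bar x$ so close to $x'$ and $\eta$ so small that $x\to_{t-\eta}\bar x$ and $t-\eta>s$. Let $x''$ be the point at time $s$ on this trajectory, and apply part 1. ∎

**Lemma 2 (Catching up).** *Under (A1)–(A3), a reaching sequence exists. Moreover, (A3) follows from (A2) if the plant is locally controllable along every reference arc, meaning that $r(0)\to_\ell x'$ for all $x'$ near $r(\ell)$.*

*Proof.* Let $O(\sigma)=\{z:\ x\ll_t r\text{ for some }t<\sigma\}$. These sets are open. By (A1) and Lemma 1, they cover $Z$.

Fix $0<\sigma'<\sigma$, put $\ell=\sigma'/2$, and take $c$ from (A3). Suppose that $z\in Z_R$ and $x\ll_t r(0)$ with $\sigma'\le t<\sigma$. Lemma 1 gives
$$x\to_\ell x''\ll_{t-\ell}r(0).$$
Use the input from $x$ to $x''$ as a move. Whatever the reference does meanwhile, (A3) and Lemma 1 give $x''\ll_{t'}r(\ell)$ for some $t'\le t-c$. Hence every point of $O(\sigma)\cap Z_R$ is led to $O(\sigma')$ in at most $\lceil\sigma/c\rceil$ moves, each of duration at most $\ell$.

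Each move starts in $O(\sigma)$ and lasts less than $\sigma$. Since speeds are bounded near $G\times R$, there are $\sigma_0$ and $C$ such that all outcomes stay in $N_{C\sigma}$ when $\sigma\le\sigma_0$. Thus $O_k=O(2^{-k}\sigma_0)$ is a reaching sequence.

For the last statement, take a reference arc of duration $\ell$ and put $s=\ell/2$. Some open neighborhood $V$ of $r(s)$ is reachable from $r(0)$ in time $s$. Choose $0<h<s$ with $r(s+h)\in V$. Then choose $\bar x\in V$ and $\eta<h$ with $\bar x\ll_\eta r(s+h)$. Lemma 1 gives $r(0)\ll_{\ell-h+\eta}r(\ell)$. This relation is open, and the pairs $(r(0),r(\ell))$ with $g_r(0)=e$ form a compact set. A finite cover gives a uniform $c$. ∎

### 3.3. Reaching sequences for mechanical systems

Both classes satisfy (A2). Indeed, the ideal contains the constant vertical field $\xi$ for every $\xi\in\mathfrak d$. In class N these are the input directions. In class U they are spanned by $\mathfrak f$ and $B(\mathfrak f,\mathfrak f)$, and the latter arises from the brackets $[f_i,[f_0,f_j]]$. The brackets of these vertical fields with $f_0$ project to the left-invariant fields of $\mathfrak d$, which generate $\mathfrak g$.

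The linearization of (1) along a nominal trajectory is
$$\dot\zeta=\omega-[\nu,\zeta],\qquad \dot\omega=2B(\nu,\omega)+w,$$
where $g\cdot\zeta$, $\omega$ and $w$ are the variations of $g$, $\nu$ and $u$. Its adjoint, for $(\pi,\mu)\in\mathfrak g^*\times\mathfrak d^*$, is

$$\dot\pi=\operatorname{ad}^*_\nu\pi,\qquad \dot\mu=-\pi|_{\mathfrak d}-2\mu\circ B(\nu,\cdot). \tag{3}$$

A terminal covector annihilates the image of the differential of the input-to-endpoint map exactly when the corresponding solution satisfies $\mu(t)|_{\mathfrak f}\equiv0$.

**Lemma 3 (Finite catching up).** *Every system of class N has a summable reaching sequence.*

*Proof.* For $\lambda\in\mathbb R$ write $\lambda r=(g_r,\lambda\nu_r)$. If $r(s)$ is a trajectory with input $v$, then for any time change $s=s(t)$ the curve $\dot s\,r(s)$ is a trajectory with input

$$u=\dot s^2\,v(s)+\ddot s\,\nu_r(s). \tag{4}$$

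This input lies in $\mathfrak f$ because $\mathfrak f=\mathfrak d$.

*Step 1: controllability.* The input $-K_0\nu/|\nu|$ brings a state to rest in time $|\nu|/K_0$. By time reversal, each state is reached from rest in the same time. The curves $g\exp(s\xi)$, $\xi\in\mathfrak d$, are trajectories. By (4), any finite piece of one can be run from rest to rest with a nominal input, in a time that tends to zero with its length.

By Chow's theorem, products of such exponentials fill $G$, and products of a fixed number of arbitrarily short ones fill a neighborhood of $e$. The plant can also wait at rest. Hence (A1) holds, and

$$x\ll_t x\qquad\text{for every rest state }x\text{ and every }t>0. \tag{5}$$

*Step 2: a schedule for the lag.* Choose $\beta\in(0,1)$ so small that
$$\frac{a}{(1-\beta)^2}+\frac{\beta(a+b)}{(1-\beta)^3}\le K_0.$$
For $\theta>0$, which will be the time to go, set
$$\sigma(\theta)=\beta\big(\sqrt{1+\theta^2}-1\big),\qquad \lambda(\theta)=\frac1{1-\sigma'(\theta)},\qquad \Omega(\theta)=\{z:\ x\ll_{\sigma(\theta)}\lambda(\theta)r\}.$$
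Each $\Omega(\theta)$ is open, and $0<\sigma',\sigma''\le\beta$.

Let $\ell<\min(1,\sigma(\theta))$, so that $\ell<\theta$. Reparametrize a reference arc of duration $\ell$ by
$$t(s)=s+\sigma(\theta-s)-\sigma(\theta).$$
Then $\dot s=\lambda(\theta-s)$ and $|\ddot s|\le\beta(1-\beta)^{-3}$, while $|\nu_r|\le a+b$ on the arc. The input (4) is therefore nominal, and
$$\lambda(\theta)r(0)\to_{t(\ell)}\lambda(\theta-\ell)r(\ell).$$

If $z\in\Omega(\theta)\cap Z_R$, Lemma 1 gives a move $x\to_\ell x''\ll_{\sigma(\theta)-\ell}\lambda(\theta)r(0)$. Since $\sigma(\theta)-\ell+t(\ell)=\sigma(\theta-\ell)$, all its endpoints lie in $\Omega(\theta-\ell)$. For $0<\theta'<\theta$, equal steps shorter than $\min(1,\sigma(\theta'))$ thus lead $\Omega(\theta)\cap Z_R$ to $\Omega(\theta')$ in total time $\theta-\theta'$. For small $\theta$ the error stays $O(\theta)$, because $\sigma(\theta)$ and $\lambda(\theta)-1$ are $O(\theta)$.

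*Step 3: every point enters the schedule.* Fix $z$ and a rest state $x_*$. By (A1) and (5), there are $t_1,t_2$ with
$$x\to_{t_1}x_*\ll_{t_2}(1-\beta)^{-1}r.$$
As $\theta\to\infty$, we have $\lambda(\theta)\to(1-\beta)^{-1}$ and $\sigma(\theta)\to\infty$. Openness of $\ll$ and a wait at $x_*$ give $z\in\Omega(\theta)$ for all large $\theta$.

Finally, put $\theta_k=2^{-k}\theta_0$ with $\theta_0$ small. Then
$$O_k=\bigcup_{0<\theta\le\theta_k}\Omega(\theta),\qquad \ell_k=\theta_k,\qquad \epsilon_k=C\theta_k$$
is a summable reaching sequence for a suitable $C$. ∎

For stability, a plant that is level with the reference must be able to drop behind it by a small maneuver.

**Lemma 4 (Falling behind).** *If the constraint is fat, the sequence of Lemma 3 is surrounding.*

*Proof.* Fix $k$ and let $x=r(0)$. If $\nu_r(0)=0$, then (5) gives $z\in O_{k+1}$. Otherwise choose $\ell<\min(1,\ell_k)$ so small that $a\ell<|\nu_r(0)|$ and that no nominal input lets the error reach $\epsilon_k$ within time $\ell$. Then $\nu_r\ne0$ on $[0,\ell]$ for every $v$.

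For $\theta\le\theta_{k+1}$ write $\sigma=\sigma(\theta)$, $\lambda=\lambda(\theta)$ and $T=\ell+\sigma$. Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Define
$$s(t)=t-\chi(t/T)\big[\sigma+(\lambda-1)(T-t)\big],\qquad 0\le t\le T.$$
Then $s(t)\le t$, $s(T)=\ell$ and $\dot s(T)=\lambda$. Also, $s(t)-t\to0$ in $C^2$ as $\theta\to0$. Fix $\theta$ so small that $\dot s>0$ and that the input (4) is bounded by a constant less than $K_0$. The trajectory $x(t)=\dot s\,r(s(t))$ starts at $r(0)$, ends at $\lambda r(\ell)$ and has nonzero velocity.

Its linearization on $[\ell,T]$ is controllable. Indeed, if $\mu\equiv0$ in (3), then $\pi|_{\mathfrak d}\equiv0$. Differentiating shows that $\pi$ also vanishes on $[\nu,\mathfrak d]$, so $\pi=0$ by fatness. The inverse function theorem with parameters now gives $x(\ell)\ll_\sigma\lambda r(\ell)$. As $v$ varies, the error states at time $\ell$ therefore form a compact subset of $\Omega(\theta)$.

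It remains to realize this maneuver by moves. Since $s(t)\le t$, the input up to time $t$ depends only on $v|_{[0,t]}$. Delay it by $h=\ell/n$, using zero input on $[0,h]$. This changes the state at time $\ell$ by $O(h)$, uniformly in $v$. For large $n$ the final error state still lies in $\Omega(\theta)\subset O_{k+1}$.

The delayed input on $[jh,(j+1)h]$ is determined by $v|_{[0,jh]}$, so it is a move. Backward induction on $j$ shows that each error state in $Z_R$ reached at time $jh$ is led to $O_{k+1}$ in at most $n-j$ moves of duration $h$. The case $j=0$ is the claim. ∎

**Lemma 5 (Indefinite coupling).** *Every system of class U satisfies (A1)–(A3).*

*Proof.* We use the second-order open mapping theorem (Agrachev & Sachkov 2004, Theorem 20.3). It states that a smooth map from an open subset of a Banach space to a finite-dimensional manifold is locally open at a critical point of corank $q$ under the following condition. For every nonzero covector annihilating the image of the differential, the corresponding Hessian has negative index at least $q$ on the kernel of the differential.

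*Step 1: local controllability.* Consider any arc with $|v|\le a$, at any initial velocity. It suffices to treat an initial piece lying in one chart of $G$. If the endpoint map is a submersion at $v$, there is nothing to prove.

Otherwise, let $(\pi,\mu)\ne0$ solve (3) with $\mu|_{\mathfrak f}\equiv0$. Since $\mathfrak d=\mathfrak g$, the identity $\mu\equiv0$ would force $\pi\equiv0$. So $\mu$ is nonzero somewhere. By the definition of class U, there are $\xi\in\mathfrak f$, $c>0$ and an open interval $I$ on which $\langle\mu;B(\xi,\xi)\rangle\le-c$.

Take input variations $w=\dot\varphi\,\xi$ with $\varphi\in C_c^\infty(I)$. The linearized equations give $\omega=\varphi\xi+\mathcal V_1\varphi$ and $\zeta=\mathcal V_2\varphi$. Here $\mathcal V_1,\mathcal V_2$ are Volterra operators with bounded kernels, hence compact on $L^2$.

The input fields are constant in the chart. The Hessian is therefore the integral of the adjoint covector applied to the second derivative of $f_0$, evaluated on the first variation. The equation for $g$ is linear in $\nu$, so the only term quadratic in $\omega$ comes from $B$. Thus the Hessian equals
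$$2\int_I\varphi^2\,\langle\mu;B(\xi,\xi)\rangle\,\mathrm dt+(\text{a compact quadratic form on }L^2(I)).$$
It is negative definite on a subspace of finite codimension in $C_c^\infty(I)$. The kernel of the differential also has finite codimension, so the negative index is infinite. Local controllability follows, and Lemma 2 gives (A3).

*Step 2: controllability.* Let $\Sigma$ be the closure of the set of velocities reachable from a given one. It is forward invariant under nominal inputs. Let $\nu_*\in\Sigma$ have least norm. Free motion preserves the norm, so by Step 1 the set $\Sigma$ contains a neighborhood of a point of norm $|\nu_*|$. Hence $\nu_*=0$.

The reversal $(t,\nu)\mapsto(-t,-\nu)$ preserves nominal trajectories. All small velocities are reachable from rest, so they can also be brought to rest. Thus every state can be brought to rest and can be reached from rest. Finally, the elements $g$ with $(g,0)$ reachable from $(e,0)$ form a semigroup containing a neighborhood of $e$. This semigroup is $G$, which proves (A1). ∎

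## 4. Geometric Sliding Mode Control

### 4.1. Reaching Law

We first replace one move by a boundary-layer controller that tolerates the disturbance.

**Lemma 6 (Boundary-layer controller).** *Consider a move from $z_0$ of duration $\ell$ whose outcomes stay in an open set $N$ and end in an open set $O$. There are smooth maps $\psi:[0,\ell]\times Z\to[0,1]$ and $\hat u:[0,\ell]\times Z\to\mathbb R^m$, with $|\hat u|\le K$, such that:*

- *$\psi$ has compact support in $[0,\ell]\times N$;*
- *$\psi(0,\cdot)=1$ near $z_0$, and $\operatorname{supp}\psi(\ell,\cdot)\subset O$;*
- *for all $|\delta|\le D$ and $|v|\le a$,*

$$\partial_s\psi+\mathrm d\psi\cdot F(z,\hat u+\delta,v)\ge0. \tag{6}$$

*Proof.* By compactness of the outcomes and Gronwall's inequality, the input $u_0$ of the move may be replaced by a continuous nominal input that is close to it in $L^1$. Extend it continuously beyond $\ell$.

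Embed $Z$ as a closed submanifold of a Euclidean space. Extend $F$ to a smooth, compactly supported field, affine in the inputs, that agrees with $F$ on a neighborhood in $Z$ of the outcomes. Let $\Lambda$ be a Lipschitz constant for this field in $z$.

Let $E_s$ be the set reached from $z_0$ at time $s$, and let $\Delta(s,z)$ be the Euclidean distance from $z$ to $E_s$. The function $\Delta$ is Lipschitz. Compare the trajectories issued, with the same constant $v$, from $z$ and from a nearest point of $E_s$. This gives
$$\partial_s\Delta+\mathrm d\Delta\cdot F(z,u_0(s),v)\le\Lambda\Delta$$
at every point of differentiability, for all $|v|\le a$.

For $\eta>0$, mollify $e^{-\Lambda s}\Delta-2\eta s$, averaging over later times only. Since $F$ is uniformly continuous and $|\mathrm d\Delta|\le1$, we obtain a smooth $\phi$ within $\eta$ of this function such that
$$\partial_s\phi+\mathrm d\phi\cdot F(z,u_0(s),v)\le-\eta\qquad(0\le s\le\ell).$$

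Define a sliding variable $\varsigma\in\mathbb R^m$ and a control by
$$\varsigma_i=\mathrm d\phi\cdot F_i,\qquad \hat u=-\frac{K\varsigma}{\sqrt{|\varsigma|^2+(\eta/K)^2}}.$$
Then $\varsigma\cdot\hat u\le-K|\varsigma|+\eta$. Since $|\delta-u_0|\le D+K_0=K$, it follows that $\varsigma\cdot(\hat u+\delta-u_0)\le\eta$. Therefore
$$\partial_s\phi+\mathrm d\phi\cdot F(z,\hat u+\delta,v)\le0.$$

Let $\psi=\chi(\phi)$, where $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,2\eta]$ and to $0$ on $[3\eta,\infty)$. We have $\phi(0,z_0)\le\eta$, and $\Delta\le e^{\Lambda\ell}(4+2\ell)\eta$ on the support of $\psi$. For small $\eta$, restriction to $Z$ gives all the claims. ∎

These controllers will be averaged. A *pair* consists of smooth maps $\rho\ge0$ and $J=(J_1,\dots,J_m)$ on $Z$ with $|J|\le K\rho$. For constant vectors $v$ and $\delta$, define
$$\mathcal L(\rho,J)=\mathrm d_r\rho\cdot f(r,v)+\operatorname{div}_x\Big(\rho f(x,\delta)+\sum_iJ_if_i(x)\Big),\qquad \|\rho\|=\sup_{y_r\in R}\int_X\rho(x,r)\,\mathrm dx.$$
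The operator $\mathcal L$ is linear in the pair. Inequalities for $\mathcal L$ are understood on $Z_R$, for all $|v|\le a$ and $|\delta|\le D$. The indicator function of a set $Q$ is written $\mathbf 1_Q$.

**Lemma 7 (Density of one stage).** *Let $Q\subset Z_R$ be compact, and suppose that each of its points is led to $O$ within $N$ in time less than $\ell$. Then there are a compact neighborhood $Q^+$ of $Q$ in $Z_R$, a compact set $Q'\subset O\cap Z_R$ and a constant $C>0$ with the following property. For every $p\ge0$ there is a pair, compactly supported in $N$, such that*

$$\rho\ge\mathbf 1_{Q^+},\qquad \|\rho\|\le Ce^{p\ell},\qquad \mathcal L(\rho,J)\ge p\rho+\mathbf 1_{Q^+}-Ce^{p\ell}\mathbf 1_{Q'}. \tag{7}$$

*If the time bound depends on the point of $Q$, the conclusion holds for some finite $\ell$.*

*Proof.* Adding pairs shows that the conclusion passes to finite unions, with the largest of the time bounds. By compactness it suffices to treat one point $z_0$. We use induction on the number of moves.

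Let the first move have duration $\ell_1$, and let $E$ be the compact set of its endpoints in $Z_R\setminus O$. The induction hypothesis applies to $E$ with time $\ell-\ell_1$. It gives sets $E^+,E'$ and pairs $(\rho_2,J_2)$. If $E$ is empty, as it is for a single move, take empty sets and the zero pair.

Apply Lemma 6 with the open target $O\cup\operatorname{int}E^+\cup(Z\setminus Z_R)$, where the interior is relative to $Z_R$. On $Z_R$ we then have
$$\psi(\ell_1,\cdot)\le\mathbf 1_{E^+}+\mathbf 1_{E''}$$
for some compact $E''\subset O\cap Z_R$.

Let $\bar C$ bound $|\operatorname{div}_xf(x,\hat u+\delta)|$ on the support of $\psi$, where the divergence also acts on $\hat u$. Put $q=p+\bar C$ and
$$\rho_1=\int_0^{\ell_1}e^{qs}\psi\,\mathrm ds,\qquad J_1=\int_0^{\ell_1}e^{qs}\psi\,\hat u\,\mathrm ds.$$
By (6) and an integration by parts,
$$\mathcal L(\rho_1,J_1)\ge\int_0^{\ell_1}e^{qs}(-\partial_s\psi-\bar C\psi)\,\mathrm ds=p\rho_1+\psi(0,\cdot)-e^{q\ell_1}\psi(\ell_1,\cdot).$$

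Adding $e^{q\ell_1}(\rho_2,J_2)$ cancels the negative term on $E^+$. The remaining negative terms are $O(e^{p\ell})$ and are supported in $Q'=E'\cup E''$. The norm of the sum is also $O(e^{p\ell})$. On a fixed neighborhood of $z_0$, we have $\psi(0,\cdot)=1$, and $\rho_1\ge\int\psi\,\mathrm ds$ is bounded below by a positive number. Multiplication by a constant independent of $p$ gives (7). ∎

The sets and the constant in Lemma 7 do not depend on $p$. The growth rate of each stage can therefore be chosen after its geometry is fixed.

**Theorem 8 (Reaching controller).** *Suppose that (2) has a reaching sequence, and let $\alpha>0$. Then there is a feedback with property (T). It also has property (F) if the sequence is summable, and property (S) if the sequence is surrounding.*

*Proof. Step 1: the stages.* Let $Q_0=\{d\le\epsilon_1\}\cap Z_R$, which contains $O_1\cap Z_R$. Apply Lemma 7 to $Q_0$ with target $O_1$, obtaining $Q_0^+,Q_0',C_0$ and $\ell_0$.

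For $k\ge1$, let $Q_k=Q_{k-1}'$, enlarged by $H\cap Z_R$ in the surrounding case. Apply Lemma 7 to $Q_k$ with $O_{k+1}$, $N_{\epsilon_k}$ and $\ell_k$, obtaining $Q_k^+,Q_k'$ and $C_k$. In the surrounding case, also choose $\eta_k\downarrow0$ with $\{d\le\eta_k\}\cap Z_R\subset Q_k^+$.

The distance $d$ changes at a bounded rate while $d\le2\epsilon_1$. Hence there are $h_k>0$ such that, under any control bounded by $K$,

$$d(t')\ge2\epsilon_k\quad\Longrightarrow\quad d\ge\epsilon_k\ \text{ on }[t',t'+h_k]. \tag{8}$$

*Step 2: the feedback.* Put $p_0=\alpha+D_1$. Apply Lemma 7, with $p=p_0$ and target $O_1$, to each set $\{d\le j\}\cap Z_R$, $j\ge1$. Sum these pairs with positive weights so small that the series converges in $C^\infty$ and in $\|\cdot\|$, and that the negative terms total at most $\mathbf 1_{Q_0}$. Add the pair of $Q_0$ with $p=p_0$. The result $(\rho_0,J_0)$ satisfies $\rho_0>0$ on $Z_R$ and
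$$\mathcal L(\rho_0,J_0)\ge p_0\rho_0-C_0e^{p_0\ell_0}\mathbf 1_{Q_1}.$$

Set $c_0=1$ and $M_0=\|\rho_0\|$. For $k\ge1$, first choose $c_k\ge c_{k-1}C_{k-1}e^{p_{k-1}\ell_{k-1}}$. In the surrounding case, require also

$$c_k\ge\frac{M_{k-1}}{\alpha h_k}\,e^{1/\eta_{k+1}}. \tag{9}$$

Next choose $p_k\ge p_{k-1}$ so large that $M_k:=2M_{k-1}+c_kC_ke^{p_k\ell_k}$ satisfies

$$\frac{2}{p_k-D_1}\log\frac{M_k}{M_{k-1}}\le3\ell_k. \tag{10}$$

This is possible because the left side tends to $2\ell_k$ as $p_k\to\infty$. Let $(\rho_k,J_k)$ be $c_k$ times the pair of stage $k$ with $p=p_k$. Then $\sum_{j\le k}\|\rho_j\|\le M_k$, and
$$\mathcal L(\rho_k,J_k)\ge p_k\rho_k+c_k\mathbf 1_{Q_k}-c_{k+1}\mathbf 1_{Q_{k+1}}.$$

For $k\ge1$, both $Q_k$ and the support of $\rho_k$ lie in $N_{\epsilon_k}$. So $\rho=\sum_{k\ge0}\rho_k$ and $J=\sum_{k\ge0}J_k$ are locally finite sums off $H$, and the indicator terms telescope:

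$$\mathcal L(\rho,J)\ge\sum_{k\ge0}p_k\rho_k\qquad\text{on }Z_R\setminus H. \tag{11}$$

The reaching law is

$$\kappa=J/\rho. \tag{12}$$

It is smooth near $Z_R\setminus H$ and bounded by $K$.

*Step 3: tracking.* Fix admissible signals. Let $\Phi_t$ be the closed-loop flow, which is a $C^1$ diffeomorphism from the open set $\{\tau>t\}$ onto its image. Let $j_t$ be its Jacobian.

By Liouville's formula, the derivative of $\rho(z(t))j_t$ is $j_t$ times $\mathcal L(\rho,J)+\rho\sum_i\mathrm d_x\delta_i(f_i)$, evaluated at the current values of $v$ and $\delta$. Hence (11) gives, for almost every $t<\tau$,

$$\frac{\mathrm d}{\mathrm dt}\big(\rho\,j_t\big)\ge\sum_k(p_k-D_1)\rho_k\,j_t\ge\alpha\rho\,j_t. \tag{13}$$

Let $\operatorname{vol}_\rho$ be the measure $\rho(x_0,r(0))\,\mathrm dx_0$ on initial states. Only $\rho_0,\dots,\rho_{k-1}$ are nonzero on $\{d\ge\epsilon_k\}$. Thus (13) and the change of variables $x=\Phi_t(x_0)$ give
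$$\operatorname{vol}_\rho\{x_0:\ d(t)\ge\epsilon_k\}\le M_{k-1}e^{-\alpha t}.$$
Integrating in time and using (8), we obtain

$$\operatorname{vol}_\rho\{x_0:\ d(t')\ge2\epsilon_k\text{ for some }t'\ge t\}\le\frac{M_{k-1}}{\alpha h_k}\,e^{-\alpha t}. \tag{14}$$

On $\{d\le L\}\cap Z_R$, the density $\rho\ge\rho_0$ has a positive lower bound. Taking $k$ with $2\epsilon_k\le\epsilon$ proves (T).

*Step 4: stability in measure.* Let $\eta_{k+1}<\eta\le\eta_k$, with $k$ so large that $2\epsilon_k\le\epsilon$. On $\{0<d\le\eta\}\cap Z_R$ we have $\rho\ge c_k$. By (9) and (14) with $t=0$, the volume in (S) is at most $e^{-1/\eta_{k+1}}\le e^{-1/\eta}$.

*Step 5: finite time.* Suppose that $T_*=3\sum_{k\ge1}\ell_k<\infty$. Let $\Gamma\subset\{\tau>t\}$ be compact with positive volume. The mass
$$W(s)=\int_{\Phi_s(\Gamma)}\rho(x,r(s))\,\mathrm dx$$
is finite and absolutely continuous on $[0,t]$. By (13) and the monotonicity of $p_k$,
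$$\dot W\ge\alpha W,\qquad \dot W\ge(p_k-D_1)(W-M_{k-1})\quad(k\ge1).$$

The first inequality brings $W$ to at least $2M_0$ within time $\alpha^{-1}\log^+(2M_0/W(0))$. Once $W\ge2M_{k-1}$, the second gives $\dot W\ge(p_k-D_1)W/2$. By (10), $W$ then reaches $2M_k$ within a further time $3\ell_k$. Since $M_k\to\infty$ and $W(t)$ is finite,
$$t\le T_*+\alpha^{-1}\log^+\big(2M_0/\operatorname{vol}_\rho\Gamma\big).$$
Exhausting $\{\tau>t\}$ by compact sets gives
$$\operatorname{vol}_\rho\{\tau>t\}\le2M_0e^{-\alpha(t-T_*)}\qquad(t>T_*).$$
The lower bound on $\rho$ now proves (F). ∎

### 4.2. Tracking Control

**Theorem 9 (Tracking controller for control-affine systems).** *Let the forward complete plant (2), with $K>a+D$, satisfy (A1)–(A3). For every $\alpha>0$ there is a feedback with property (T). In particular, for every admissible reference and every admissible disturbance, the tracking error tends to zero from almost every initial state. Assumption (A3) may be replaced by local controllability along every reference arc.*

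*Proof.* Combine Lemma 2 with Theorem 8. ∎

**Theorem 10 (Tracking controller for mechanical systems).** *Consider (1) on a connected Lie group of dimension at least two. Fix $b,\alpha>0$ and $a,D,D_1\ge0$, and let $K>a+D$.*

1. *In class N there is a feedback with properties (T) and (F). If the constraint is fat, it also has property (S).*
2. *In class U there is a feedback with property (T).*

*In both classes, the feedback can be chosen so that the sliding motion is a Filippov solution of the closed loop.*

*Proof.* Part 1 follows from Lemmas 3 and 4 and Theorem 8. Part 2 follows from Lemma 5 and Theorem 9.

For the last statement, carry out the construction with a bound $K'\in(a+D,K)$, but choose the numbers $h_k$ in (8) for the bound $K$. Then modify $J$ by Lemma 11 of Appendix A. Steps 3–5 of Theorem 8 use $J$ only through (11) and the bound $|J|\le K\rho$, so their conclusions persist. The Filippov set of control values at zero error is now the whole ball of radius $K$, which contains $v-\delta$. ∎

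**Remark (The tracking controller).** The feedback depends only on the current values of $g_r^{-1}g$, $\nu$ and $\nu_r$. The reference may stop, reverse or lose excitation in any manner. Fully actuated systems belong to class N and are fat. In the setting of Espindola & Tang (2023), Theorem 10 thus gives finite-time convergence with bounded inputs under unknown matched disturbances.

## 5. Tracking of a Rigid Body and of Vehicles

### 5.1. Attitude tracking with two torques

Let $G$ be $SO(3)$ or $\mathcal S^3$. Let the principal moments of inertia be $I_1,I_2,I_3$, with torques about the first two principal axes. For $\xi=(\xi_1,\xi_2,0)$,
$$B(\xi,\xi)=\frac{I_1-I_2}{I_3}\,\xi_1\xi_2\,e_3.$$
The system is of class U when $I_1\ne I_2$. When $I_1=I_2$, the third component of the angular velocity is conserved, and tracking from almost every state is impossible. Thus, for $K>a+D$, a feedback with property (T) exists if and only if $I_1\ne I_2$.

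### 5.2. Wheeled and marine vehicles

For the unicycle driven by a force and a torque, $G=SE(2)$, and $\mathfrak d=\mathfrak f$ is spanned by forward translation and rotation. Their bracket is the lateral translation, so the constraint is fat. One feedback has properties (T), (F) and (S) for all feasible references within the given bounds.

For an undamped surface vessel with surge force and yaw torque, the sway equation is $m_2\dot v_2=-m_1v_1\omega$. Here $v_1,v_2,\omega$ are the surge, sway and yaw velocities, and $m_1,m_2$ are the effective masses. The form $v_1\omega$ is indefinite, so the vessel is of class U and (T) is achieved.

## 6. Limits of the Results

**The actuator margin.** The threshold $a+D$ cannot be lowered in general. Take $G=\mathbb R^2$ with full actuation and a unit vector $\xi$. Let $v$ alternate periodically between $a\xi$ and $-a\xi$, and let $\delta=-D\xi$. If $K<a+D$, then $\mathbb I(\nu_r-\nu,\xi)$ grows by a fixed amount during every interval on which $v=a\xi$. No controller makes the error converge.

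**The outrunning assumption.** Assumption (A3) cannot be dropped. The constant-speed car
$$\dot x_1=\cos\vartheta,\qquad \dot x_2=\sin\vartheta,\qquad \dot\vartheta=u$$
on $SE(2)$ satisfies (A1) and (A2). No trajectory with $x_1(0)<0$ converges to the reference $(t,0,0)$.

**Fatness.** Property (S) does not extend to all of class N. Realize the Engel group on $\mathbb R^4$, with $\mathfrak d$ spanned by the orthonormal left-invariant fields
$$\partial_1+x_2\partial_3+\tfrac12x_2^2\partial_4\qquad\text{and}\qquad\partial_2.$$
Take $\mathfrak d$ orthogonal to $[\mathfrak g,\mathfrak g]$, so that $B=0$. For the reference $g_r=(bt,0,0,0)$, the fourth coordinate of the error is $x_4$, and $\dot x_4=\frac12x_2^2\nu_1$. This derivative is nonnegative as long as the velocity error is less than $b$. From any state with $x_4>0$, every convergent trajectory must therefore reach a velocity error of at least $b$, whatever the controller. Property (F) nevertheless holds for this system.

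**Lyapunov stability.** When $\mathfrak f\ne\mathfrak g$, Brockett's condition fails at rest. By Ryan (1994), no feedback of the kind considered here makes a constant reference asymptotically stable for all Filippov solutions. Some weakening of asymptotic stability is therefore unavoidable.

## 7. Conclusions

For two classes of underactuated mechanical systems on Lie groups, one bounded static feedback tracks every feasible reference within given bounds, from almost every initial state and under matched disturbances. The feedback is smooth except at zero error, and any positive actuator margin suffices. Convergence takes finite time in the nonholonomic class, with stability in measure when the constraint is fat.

The construction relies on compactness and may require very large gradients near zero error, so it does not give a closed-form law. Explicit designs, and finite-time convergence or stability in measure for class U, remain open here.

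## Appendix A. A divergence-free correction

The correction below is a localized plane wave of the kind used in convex integration.

**Lemma 11.** *Let (1) be of class N or U, with $\dim G\ge2$. Let $\rho>0$ and $J$ be smooth near $Z_R\setminus H$, with $|J|\le K'\rho$ and $K'<K$. Then $J$ can be modified, without changing $\mathcal L(\rho,J)$, so that $\kappa=J/\rho$ is a feedback bounded by $K$ whose Filippov set at $x=r$ is $\{|u|\le K\}$ for every $r\in G\times R$.*

*Proof.* In both classes $\dim\mathfrak f\ge2$. Choose distinct points $g_j\ne e$ converging to $e$. Choose $u_j\in\mathfrak f$ with $K'<|u_j|<K$ that accumulate at every point of the sphere of radius $K$.

Fix $j$, and put $z_j=(g_j,\nu_r,\nu_r)$ and $w=u_j-\kappa(z_j)$. The vector $w$ is a smooth, nowhere zero function of $\nu_r$. Since $R$ is a ball, there is a smooth unit vector $n(\nu_r)\in\mathfrak f$ orthogonal to $w$. Let $\chi(g_r^{-1}g,\nu-\nu_r)\in[0,1]$ be a smooth cutoff equal to $1$ near $(g_j,0)$. For $\eta>0$ define
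$$\Psi=\chi\,\eta\arctan\frac{\mathbb I(n,\nu-\nu_r)}{\eta},\qquad \tilde J_j=\rho(z_j)\big[(\partial_n\Psi)\,w-(\partial_w\Psi)\,n\big],$$
where $\partial_n$ and $\partial_w$ are directional derivatives in $\nu$.

The quantities $n$, $w$ and $\rho(z_j)$ depend only on $\nu_r$. Hence $\operatorname{div}_\nu\tilde J_j=0$, and adding $\tilde J_j$ to $J$ leaves $\mathcal L$ unchanged. Moreover,
$$\tilde J_j=\rho(z_j)\big(\gamma w+O(\eta)\big)\quad\text{with }0\le\gamma\le1,\qquad \tilde J_j(z_j)=\rho(z_j)w.$$
If the support of $\chi$ and then $\eta$ are small enough, the modified feedback on that support stays close to the segment from $\kappa(z_j)$ to $u_j$. Its norm is then less than $K$, and its value at $z_j$ is $u_j$.

Make these corrections for all $j$, with disjoint supports shrinking to $H$. The sum is locally finite off $H$. For each fixed $r$, the new feedback is continuous off $x=r$ and takes the values $u_j$ at points converging to $r$. Its Filippov set therefore contains the sphere of radius $K$, and by convexity it is the whole ball. ∎
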